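\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\loss}{loss}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\title{A Short Proof of the Four-Term Loss Decomposition\\for Budgeted Threshold Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A delivery platform that plans rider incentives under a budget works from estimated costs and values. Wu et al.\ (2026) bound the resulting loss by the errors of four stages, show that the bound cannot be improved from the final tables, and exhibit an error floor for each omitted stage. We give a simpler, self-contained proof of their whole proposition. The main saving is in the lower bound. On one layer with four plans, we make the chosen plan dearer and worse than estimated and every other plan cheaper and better. This turns the two inequalities behind the upper bound into equalities, and the resulting identity gives all three sharpness claims. It needs no separate instance for zero cost error, no extra layer for inexact optimization and no computation of the true optimum. Three of the four error floors come from a single rider. As by-products, four portfolios are the fewest possible when all terms of the bound are positive, and the factor two on the value error is optimal for randomized planners too.
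\end{abstract}

\section{Introduction}
Delivery platforms offer riders a reward for reaching a stated number of completions. Riders are grouped into layers, each layer receives one plan, and total expected spend has to fall in a budget band. Neither the cost nor the value of a plan is known when it is issued. In the framework of \citet{wu2026}, both are estimated by reweighting no-offer history to the moments of a short pilot, integrating the payment rule and rounding to a budget grid.

The main theoretical result of that paper, its Proposition~1, says what these approximations can cost. It consists of an upper bound, a matching lower bound and four error floors. Its proof (Appendix~J.1 there) is the only one we know of. The upper bound is a standard perturbation argument, and the longest part is the lower bound. That part builds one layer for the cost error, a second for the value error and a third for the optimization error. It computes the optima of the instance, varies the true costs and the true values in separate arguments, and changes the instance when the cost error is zero. We replace these steps by one construction and one identity.

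\paragraph{Contributions.}
(i) A proof of the entire proposition in which the lower bound is the equality case of the upper bound and three error floors share one instance (Section~\ref{sec:theory}, Appendix~\ref{app:proof}). It relies on no outside result.
(ii) Two by-products that the proof does not need: a stronger bound for randomized planners, and the minimality of the four-plan menu (Appendix~\ref{app:scope}).

\section{Tables and the four-stage chain}
\label{sec:setting}
\paragraph{Tables.}
Layer $l\in\{1,\dots,L\}$ has a finite menu $\mathcal A_l$, and a portfolio $a=(a_1,\dots,a_L)$ takes one plan from each menu. A table $f$ consists of functions $f_l:\mathcal A_l\to\mathbb R$. Put
\[
 f(a)=\sum_l f_l(a_l),\qquad \|f\|=\sum_l\max_{\mathcal A_l}|f_l| .
\]
This is a norm, and $|f(a)|\le\|f\|$ for every portfolio.

\paragraph{Stage errors.}
A chain is a sequence of cost and value tables $(c^{(k)},v^{(k)})$, $k=0,\dots,4$. It starts at the true tables $(c,v)$ and ends at the final tables $(\widehat c,\widehat v)$. The indices $1,\dots,4$ stand for the synthetic, moment-matching, integration and decision stages of \citet{wu2026}. Their errors are
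\[
 \varepsilon^c_k=\|c^{(k)}-c^{(k-1)}\|,\quad
 \varepsilon^v_k=\|v^{(k)}-v^{(k-1)}\|,\qquad
 E_c=\sum_{k=1}^4\varepsilon^c_k,\quad E_v=\sum_{k=1}^4\varepsilon^v_k .
\]

\paragraph{Budget and loss.}
For a band $\B=[\underline b,\bar b]$ write $\B_\delta=[\underline b+\delta,\bar b-\delta]$ and
\[
 V^\star(\delta)=\max\{v(a):c(a)\in\B_\delta\},\qquad
 \omega(\delta)=V^\star(0)-V^\star(\delta),\qquad
 \loss(a)=V^\star(0)-v(a).
\]
The tightened problem on the final tables has feasible set, optimum and optimality gap
\[
 \F=\{a:\widehat c(a)\in\B_{E_c}\},\qquad
 \widehat V=\max_{\F}\widehat v,\qquad
 \gap(a)=\widehat V-\widehat v(a).
\]

\paragraph{Planners.}
A planner sees the band, the final tables and the stage errors. A \emph{consistent truth} is a chain with those final tables and exactly those errors. A planner is \emph{safe} if its true spend lies in $\B$ under every consistent truth.

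\paragraph{Omitted stages.}
The error floors concern the laws behind the tables. Let $Y$ count a rider's completions. The cost of a plan is its expected payment, and its value is the uplift in $\E Y$ over no offer. The full framework tilts the no-offer law exponentially to match the pilot moments, integrates the payment under the tilted law, and allocates the budget jointly. Without the \emph{pilot correction}, every offer is assigned the no-offer law. Without the \emph{history shape}, only a mean and a variance are available. Without \emph{integration}, the payment rule is evaluated at $\E Y$. Without \emph{joint allocation}, every layer receives an equal share of the budget.

\section{Adverse truths and the four-term loss decomposition}
\label{sec:theory}
\begin{proposition}[Four-term decomposition; Proposition~1 of \citealp{wu2026}]\label{prop:main}
Suppose that
\begin{equation}
 c(a)\in\B_{2E_c}\quad\text{for some portfolio }a, \tag{H}\label{eq:H}
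\end{equation}
and let $\widehat a\in\F$ satisfy $\gap(\widehat a)\le\eta$.

(i) \emph{Upper bound.} We have $c(\widehat a)\in\B$ and
\begin{equation}
 \loss(\widehat a)\ \le\ \omega(2E_c)+2(\varepsilon^v_1+\varepsilon^v_2+\varepsilon^v_3+\varepsilon^v_4)+\eta .
 \label{eq:main}
\end{equation}
The first term vanishes if a portfolio attaining $V^\star(0)$ has true cost in $\B_{2E_c}$. If $\omega(\delta)\le\kappa\delta$ on $[0,2E_c]$, the right side is at most $\sum_k2(\kappa\varepsilon^c_k+\varepsilon^v_k)+\eta$.

(ii) \emph{Lower bound for tables.} For all nonnegative stage errors and all $\eta\ge0$, there are a band and final tables on a fixed menu with the following three properties. Equality holds in Eq.~\eqref{eq:main} for some such $\widehat a$ and some consistent truth. Every safe deterministic planner loses at least $\omega(2E_c)+2E_v$ under some consistent truth. A planner that maximizes $\widehat v$ subject only to $\widehat c\in\B$ spends $\bar b+E_c$ under some consistent truth. All of these truths satisfy \eqref{eq:H}.

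(iii) \emph{Error floors.} Each of the following occurs on an instance whose remaining stages are exact. Without the pilot correction, all estimated uplifts are zero and any deterministic planner can lose the whole optimal uplift. Without the history shape, the probability of reaching $t>0$ standard deviations above the mean ranges over an interval of length exactly $1/(1+t^2)$. Without integration, a threshold prize $R$ is mispriced by $R/2$. Without joint allocation, the whole optimal value is lost.
\end{proposition}

In (ii) the truth is chosen after the planner, as it is in the original proof. This order is necessary when $E_v>0$: for a fixed truth, the planner that always returns a portfolio attaining its $V^\star(2E_c)$ is safe and loses only $\omega(2E_c)$.

\paragraph{Why one construction suffices.}
Since $\loss(a)-\omega(2E_c)=V^\star(2E_c)-v(a)$, the true optimum cancels from both the upper and the lower bound. What remains is to bound $V^\star(2E_c)$ from above and $v(a)$ from below. Both bounds are attained by the \emph{adverse truth} for $a$, which moves the cost and value of $a$ in the unfavourable direction and those of every other plan in the favourable one. The same truth tests the budget, so the chosen plan either overspends or suffers the full loss. Making estimated value affine in estimated cost removes the special case $E_c=0$. Table~\ref{tab:compare} lists what is saved, and Appendix~\ref{app:proof} gives the complete proof.

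\begin{table}[ht]
\caption{The two proofs of parts (ii) and (iii). Part (i) is the same standard argument in both.}
\label{tab:compare}
\centering\small\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{wu2026} & This paper\\
\midrule
Layers in (ii) & 2, or 3 if $\eta>0$ & 1\\
Portfolios in (ii), for $E_c>0$ & 4, or 8 if $\eta>0$ & 4\\
Truths used against a planner & one for cost, another for value & one for both\\
$V^\star(0)$ and $\omega(2E_c)$ & computed & cancel\\
The case $E_c=0$ & separate instance & no special treatment\\
The three claims of (ii) & argued one at a time & read from Eq.~\eqref{eq:identity}\\
Constructions in (iii) & 4 & 2\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
Proposition~\ref{prop:main} is due to \citet{wu2026}. From their proof we keep the tied plans, the plan at the edge of the band and the partial sums that realize the stage errors. Our one-rider instance merges three of their examples, and our history floor uses their two-point laws. Tightening a constraint against bounded errors goes back at least to \citet{soyster1973}, and enclosing an estimated feasible set between two true ones is standard in sample average approximation \citep{wang2008}. The adverse truth is the worst-case scenario of interval min--max regret \citep{yaman2001,aissi2009}, which we apply to costs and values together. Randomized min--max regret, including examples with interchangeable items, is studied by \citet{mastin2015}. The constant $1/(1+t^2)$ and its extremal law belong to Cantelli's inequality \citep[see][]{pinelis2010}. What we add is a menu on which this one classical scenario proves every sharpness claim at once.

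\section{Conclusion}
The four-term bound is the sum of two inequalities, and on a four-plan menu one adverse truth makes both exact. The error floors need only two-point laws. The statement keeps its original scope: it is relative to a fixed menu, it is conditional on the stage errors, and its lower bound ranges over tables.

\begin{thebibliography}{7}
\bibitem[Aissi et al.(2009)]{aissi2009}
H.~Aissi, C.~Bazgan and D.~Vanderpooten. Min--max and min--max regret versions of combinatorial optimization problems: A survey. \emph{European Journal of Operational Research}, 197(2):427--438, 2009.
\bibitem[Mastin et al.(2015)]{mastin2015}
A.~Mastin, P.~Jaillet and S.~Chin. Randomized minmax regret for combinatorial optimization under uncertainty. In \emph{ISAAC}, 2015. arXiv:1401.7043.
\bibitem[Pinelis(2010)]{pinelis2010}
I.~Pinelis. Between Chebyshev and Cantelli. arXiv:1011.6065, 2010.
\bibitem[Soyster(1973)]{soyster1973}
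A.~L. Soyster. Convex programming with set-inclusive constraints and applications to inexact linear programming. \emph{Operations Research}, 21(5):1154--1157, 1973.
\bibitem[Wang and Ahmed(2008)]{wang2008}
W.~Wang and S.~Ahmed. Sample average approximation of expected value constrained stochastic programs. \emph{Operations Research Letters}, 36(5):515--519, 2008.
\bibitem[Wu et al.(2026)]{wu2026}
Z.~Wu, C.~Zhu, W.~Nie, K.~Y. Liang, J.~Lin, H.~Li, Z.~Li, W.~Geng, Z.~Wu, Y.~Wu, J.~Hao and R.~He. A general framework for budgeted threshold incentives on request. arXiv:2609.29724, 2026.
\bibitem[Yaman et al.(2001)]{yaman2001}
H.~Yaman, O.~E. Kara\c{s}an and M.~\c{C}. P{\i}nar. The robust spanning tree problem with interval data. \emph{Operations Research Letters}, 29(1):31--40, 2001.
\end{thebibliography}

\appendix
\section{Four-term loss decomposition: proof and by-products}
\subsection{Proof of Proposition~\ref{prop:main}}\label{app:proof}

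\paragraph{(i) Upper bound.}
The triangle inequality gives $\|c-\widehat c\|\le E_c$ and $\|v-\widehat v\|\le E_v$. Hence
\[
 \{a:c(a)\in\B_{2E_c}\}\ \subseteq\ \F\ \subseteq\ \{a:c(a)\in\B\}.
\]
So $c(\widehat a)\in\B$ and, for every portfolio $a$,
\begin{equation}
 V^\star(2E_c)\le\widehat V+E_v,\qquad -v(a)\le-\widehat v(a)+E_v .
 \label{eq:two}
\end{equation}
Their sum is $\loss(a)-\omega(2E_c)\le2E_v+\gap(a)$, which gives Eq.~\eqref{eq:main}. If an optimal portfolio has cost in $\B_{2E_c}$, then $V^\star(2E_c)=V^\star(0)$. The last claim is the substitution $\omega(2E_c)\le2\kappa E_c$. \qed

\paragraph{(ii) Lower bound.}
\emph{Step 1: the menu.} Take any band with $\underline b\ge0$ and width at least $4E_c$, and any $\theta>0$. Put $m=\bar b-E_c$ and $K=E_v+\eta$; the constant $K$ only keeps values nonnegative. Use one layer with final tables
\[
 \begin{array}{c|cccc}
  & x & y & w & h\\ \hline
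  \widehat c & m & m & m & \bar b\\
  \widehat v & K+\theta m & K+\theta m & K+\theta m-\eta & K+\theta\bar b
 \end{array}
\]
Every plan has $\widehat v\le K+\theta\widehat c$, and $m$ is the upper end of $\B_{E_c}$. Thus $x,y,w\in\F$ and $\widehat V=K+\theta m$.

\emph{Step 2: the adverse truth.} Given a plan $a$, let $u$ equal $1$ at $a$ and $-1$ elsewhere. Define the chain $T_a$ by
\begin{equation}
 c^{(k)}=\widehat c+u\sum_{j>k}\varepsilon^c_j,\qquad
 v^{(k)}=\widehat v-u\sum_{j>k}\varepsilon^v_j,\qquad k=0,\dots,4 .
 \label{eq:chain}
\end{equation}
It is a consistent truth because $\|u\|=1$. One of $x,y$ differs from $a$, and that plan has true cost $\bar b-2E_c\in\B_{2E_c}$ and true value $\widehat V+E_v$. So \eqref{eq:H} holds and the first inequality in Eq.~\eqref{eq:two} is an equality. The second is an equality because $u(a)=1$. Therefore, under $T_a$,
\begin{equation}
 \loss(a)=\omega(2E_c)+2E_v+\gap(a),\qquad c(a)=\widehat c(a)+E_c .
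 \label{eq:identity}
\end{equation}

\emph{Step 3: the three claims.} Apply Eq.~\eqref{eq:identity} to the plan returned. The plan $w\in\F$ has gap $\eta$, which gives equality in Eq.~\eqref{eq:main}. A safe planner returns a plan $a$ with $\widehat c(a)+E_c\le\bar b$, so $\widehat v(a)\le K+\theta m$ and $\gap(a)\ge0$. The untightened planner attains $\widehat v(a)=K+\theta\bar b$, so $\widehat c(a)=\bar b$ and $c(a)=\bar b+E_c$. \qed

\paragraph{(iii) Error floors.}
\emph{One rider.} Take $L\ge2$ layers, a prize $R>0$ and the band $[0,R/2]$. All layers but the first have only the no-offer plan. The first consists of one rider with $Y\in\{0,2\}$, and it also has two offers $a_1,a_2$, each paying $R$ when $Y\ge1$:
\[
 \begin{array}{c|ccc}
  & \text{no offer} & a_1 & a_2\\ \hline
  \Pr(Y=2) & 1/4 & 1/4 & 1/2\\
  (c,v) & (0,0) & (R/4,\,0) & (R/2,\,1/2)
 \end{array}
\]
Both offer laws are exponential tilts of the no-offer law and are determined by their means. With exact stages, the full framework therefore recovers this table and earns $1/2$. Now omit one stage.

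\emph{Pilot correction.} Both offers receive the entry $(R/4,0)$. Exchanging their true laws does not change the planner's input, so a deterministic planner earns $0$ under one of the two labellings.

\emph{Integration.} Offer $a_2$ is priced at $R\,\mathbf 1\{\E Y\ge1\}=R$ instead of $R/2$.

\emph{Joint allocation.} The share $R/(2L)$ does not cover $a_2$, so the value earned is $0$.

\emph{History shape.} This floor concerns all laws of $Y=\mu+\sigma X$ with given $\mu$ and $\sigma>0$, where $\E X=0$ and $\E X^2=1$. For any of them,
\[
 (1+t^2)^2\Pr(X\ge t)\le\E(1+tX)^2=1+t^2 .
\]
Conversely, for $s\ge t/2$ let $X$ equal $s$ with probability $1/(1+s^2)$ and $-1/s$ otherwise. It has mean $0$ and variance $1$, and $Y\ge0$ if $\mu\ge2\sigma/t$. As $s$ varies, $\Pr(X\ge t)=\mathbf 1\{s\ge t\}/(1+s^2)$ takes every value in $[0,1/(1+t^2)]$. Any estimate made from $\mu$ and $\sigma$ alone thus errs by at least half the length of this interval on one of these laws. \qed

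\subsection{What the four-plan menu covers}\label{app:scope}
The proof is complete. This subsection checks that the smaller instance gives up nothing.

\paragraph{The margin term and abstention.}
The original instance allows any positive value of $\omega(2E_c)$ when $E_c>0$, and so does ours. Under $T_a$ with $a\ne h$, plan $h$ has true cost $m\in\B$ and the largest true value, $K+\theta\bar b+E_v$. Hence $\omega(2E_c)=\theta E_c$, with $\theta>0$ arbitrary. All entries in Eq.~\eqref{eq:chain} are nonnegative. So a planner that abstains and earns $0$ does no better than one that returns $x$, and the lower bound covers it as well.

\paragraph{Randomized planners.}
\citet{wu2026} note in their proof that randomized planners lose at least $\omega(2E_c)+E_v$ in expectation. This is the case $n=2$ of the following bound. Letting $n$ grow shows that randomization cannot improve the factor two.

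\begin{corollary}[Randomized lower bound]
Replace $x,y$ by $n\ge2$ copies of $x$. Let a randomized planner keep its spend in $\B$ almost surely under every consistent truth. Under some consistent truth satisfying \eqref{eq:H}, its expected loss is at least $\omega(2E_c)+2(1-1/n)E_v$.
\end{corollary}
\begin{proof}
A plan $a\notin\F$ overspends under $T_a$, so the planner chooses from $\F$ almost surely. Some copy $x'$ is chosen with probability at most $1/n$. Use Eq.~\eqref{eq:chain} with $u=1$ on $\F\setminus\{x'\}$ and $u=-1$ elsewhere. As in Step~2, $x'$ attains $V^\star(2E_c)=\widehat V+E_v$. Every other plan in $\F$ has true value at most $\widehat V-E_v$. Taking expectations gives the bound.
\end{proof}

\begin{proposition}[Four portfolios are needed]
Let $E_v>0$ and $\eta>0$. Suppose that final tables have the first two properties of Proposition~\ref{prop:main}(ii), with $\omega(2E_c)>0$ under the truth that gives equality. Then there are at least four portfolios.
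\end{proposition}
\begin{proof}
\emph{Step 1: equality.} By Eq.~\eqref{eq:two}, equality in Eq.~\eqref{eq:main} forces $\gap(\widehat a)=\eta>0$ and $V^\star(2E_c)=\widehat V+E_v$. A true optimum $h$ then has $v(h)>\widehat V+E_v$, so $h\notin\F$.

\emph{Step 2: a tie.} A planner that returns $x\in\F$ with $\gap(x)=0$ is safe. Under the truth that defeats it, a portfolio $y$ attaining $V^\star(2E_c)$ lies in $\F$ and has $v(y)\ge v(x)+2E_v$. Thus $y\ne x$ and $\widehat v(y)\ge\widehat v(x)$, so $\gap(y)=0$. The portfolios $x,y,\widehat a,h$ are distinct.
\end{proof}

\end{document}
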